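# CHAIN REACTION! PLAUSIBLE SCREENING OF CONVEX FUNCTIONS WITH AN ORDER-OPTIMAL SIMULATION BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much simulation is needed to screen out suboptimal solutions of a convex performance function when gradient estimators are available. We sharpen the cutoff of plausible screening with gradients (PSG) and add one inequality, which sums gradient estimates along chains of simulated solutions. The resulting method keeps the confidence guarantees of PSG and screens out every solution that PSG does. For Lipschitz functions on a $q$-dimensional cube, it detects a solution that misses the optimality tolerance by $\varepsilon$ with a budget of order $\varepsilon^{-2}$ for $q=1$, $\varepsilon^{-2}\log(1/\varepsilon)$ for $q=2$, and $\varepsilon^{-q}$ for $q\ge3$. These orders are optimal among experiments fixed in advance. When the tolerance is positive, PSG needs at least order $\varepsilon^{-q-2}$ replications, however its experiment is designed.

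## 1 INTRODUCTION

Suppose that a stochastic simulation model has been run at finitely many settings of its parameters, called solutions, and that each run returned a noisy performance and a noisy gradient. If the performance function is convex, these outputs also carry information about solutions that were never simulated. A decision-maker would like to discard as many poor solutions as possible, with little risk of discarding any given near-optimal one.

Plausible screening (PS) was developed for this kind of inference by Plumlee and Nelson (2018) and Eckman et al. (2022). Keslin et al. (2024) extend it to an estimated Lipschitz constant, and Zhao et al. (2025) survey the area. The work closest to ours is Eckman et al. (2021), who introduce plausible screening with gradients (PSG) and with only gradients (PSOG). Their main theorem gives a cutoff, independent of the dimension, for which PSG retains each near-optimal solution with a prescribed probability. They suggest that this cutoff could be tightened. Their analysis of screening power concerns infinitely many replications at a fixed set of solutions, and in that limit some unacceptable solutions generally survive. We know of no later result that identifies the budget needed for screening in this setting.

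Related rates have been studied in statistics. Cai et al. (2024) construct optimal confidence intervals for the minimizer and minimum of a univariate convex function, and Wang et al. (2018) obtain local minimax rates for optimizing smooth functions. Both use function values only. Hall and Yatchew (2007) and Dai and Chien (2017) show that derivative data can lower the effective dimension of nonparametric regression. We find a related effect for screening, where the inference must also be valid in finite samples for every differentiable convex function, with unknown covariance matrices.

Several of our tools are borrowed. Summing gradient inequalities along a chain goes back to Rockafellar (1966). Testing a candidate against a pilot minimizer computed from separate data is the approach of Takatsu and Kuchibhotla (2025). Our pilot uses a Gibbs distribution, as in Kalai and Vempala (2006) and Belloni et al. (2015). Our designs adapt multilevel Monte Carlo (Heinrich 2001) and the random-path construction of low-energy flows (Lyons and Peres 2016). The geometric calculation behind our cutoff is in the tradition of Hotelling (1939).

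This paper proposes plausible screening with chains (PSC). Under the hypotheses of the main theorem of Eckman et al. (2021), PSC delivers the same conclusion for a subset of the solutions retained by PSG (Theorem 2). Its budget is of the smallest possible order in every dimension, whereas that of PSG is polynomially larger (Theorem 5). Section 2 sets out the model and the guarantees, and Section 3 introduces chains. Section 4 sharpens the cutoff of PSG, and Section 5 defines PSC. Section 6 treats consistency and budgets, Section 7 evaluates the cutoffs in an example, and Section 8 concludes. All proofs are in the appendix.

## 2 SETTING AND GOALS

We adopt the model of Eckman et al. (2021).

### 2.1 Simulation Outputs

Let $\mathscr X\subseteq\mathbb R^q$ be convex. The performance function $\mu$ belongs to the class $\mathscr M$ of differentiable convex functions on $\mathscr X$. An experiment consists of an experimental set $\mathsf X=\{x_1,\dots,x_k\}\subseteq\mathscr X$ and sample sizes $n_1,\dots,n_k$, all fixed in advance. Its *budget* is $N=\sum_i n_i$.

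Replication $\ell$ at $x_i$ returns $Z_\ell(x_i)=(Y_\ell(x_i),G_\ell(x_i))\in\mathbb R^{1+q}$. This vector has mean $\zeta_i=(\mu(x_i),\nabla\mu(x_i))$ and an unknown positive definite covariance matrix $\Psi_i$. All replications are independent, and those at one solution are identically distributed. Finite-sample statements assume that

$$Z_\ell(x_i)\sim\mathscr N(\zeta_i,\Psi_i).\tag{1}$$

We write $\widehat\zeta_i=(\widehat\mu_i,\widehat\nabla\mu_i)$ and $\widehat\Psi_i$ for the sample mean and sample covariance matrix at $x_i$. The standard error of $v^\top\widehat\zeta_i$ is $s_i(v)=(v^\top\widehat\Psi_iv/n_i)^{1/2}$. Norms are Euclidean.

### 2.2 Acceptable Solutions

The optimality gap of $x$ is $\Delta(x)=\mu(x)-\inf_{\mathscr X}\mu$. Given a tolerance $\delta\ge0$, the acceptable solutions form the set $\mathscr A=\{x:\Delta(x)\le\delta\}$. A *procedure* is an experiment together with a rule, possibly randomized, that turns the outputs into a set $\mathscr S\subseteq\mathscr X$ of retained solutions.

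### 2.3 Confidence and Resolution

Fix $\alpha\in(0,1/2)$.

**Definition 1** (Confidence) A procedure has *finite-sample confidence* if, under (1), $\mathbb P(x_0\in\mathscr S)\ge1-\alpha$ for all $\mu\in\mathscr M$, all covariance matrices and all $x_0\in\mathscr A$. It has *asymptotic confidence* if, without (1), the limit inferior of each such probability is at least $1-\alpha$ as $\min_i n_i\to\infty$.

To measure screening power, fix $L,\sigma>0$ and $\beta\in(0,1-\alpha)$. Let $\mathscr M_L$ consist of those $\mu\in\mathscr M$ with $\|\nabla\mu\|\le L$ on $\mathscr X$.

**Definition 2** (Resolution) A procedure has *resolution* $\varepsilon$ if, under (1), $\mathbb P(x_0\in\mathscr S)\le\beta$ whenever $\mu\in\mathscr M_L$, $\Psi_i\preceq\sigma^2I$ for all $i$, and $\Delta(x_0)\ge\delta+\varepsilon$.

Our screening rule does not use $L$ or $\sigma$, and its confidence guarantees do not depend on these bounds.

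## 3 CONVEXITY ALONG CHAINS OF SOLUTIONS

Fix a solution $x_0$ to be screened, and put $d_i=x_0-x_i$. If $x_0$ is acceptable, then $\mu(x_i)+d_i^\top\nabla\mu(x_i)\le\mu(x_0)\le\mu(x_j)+\delta$. Hence $(\zeta_1,\dots,\zeta_k)$ lies in the polyhedron

$$\mathsf Z(x_0)=\left\{(\mathsf m_i,\mathsf g_i)_{i=1}^k:\ \mathsf m_i+d_i^\top\mathsf g_i\le\mathsf m_j+\delta\ \text{ for all }i,j\right\}.\tag{2}$$

PSG and PSOG are built on (2). It omits the convexity constraints between simulated solutions, which Eckman et al. (2021) found to be of little help in their experiments.

To see how those constraints can matter, suppose that $\mu$ is linear on $[0,1]$ and is simulated once at each of $0,1/k,\dots,(k-1)/k$, with gradient variance $\sigma^2$. Extrapolating the gradient at $0$ estimates $\mu(1)-\mu(0)$ with variance $\sigma^2$. Adding $k$ short extrapolations reduces the variance to $\sigma^2/k$. The mean of this sum remains a lower bound on $\mu(1)-\mu(0)$ for every convex $\mu$.

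In general, a *chain* from $a\in\mathsf X$ to $x\in\mathscr X$ is a sequence $a=y_0,y_1,\dots,y_r=x$ with $y_0,\dots,y_{r-1}\in\mathsf X$. By convexity,

$$\sum_{l<r}(y_{l+1}-y_l)^\top\nabla\mu(y_l)\le\mu(x)-\mu(a).\tag{3}$$

A *route* from $a$ to $x$ is a probability distribution on finitely many such chains. Its *weights* and its *slack* are

$$w_i(a,x)=\mathbb E\sum_{l<r}\mathbf 1\{y_l=x_i\}(y_{l+1}-y_l),\qquad\Gamma(a,x)=\mu(x)-\mu(a)-\sum_{i=1}^kw_i(a,x)^\top\nabla\mu(x_i).\tag{4}$$

The weights are known, nonrandom vectors, and we write $\|w\|^2=\sum_i\|w_i\|^2$. Averaging (3) shows that $\Gamma(a,x)\ge0$.

A *routing scheme* designates some solutions in $\mathsf X$ as *hubs* and specifies a route for each ordered pair of hubs. To reach an arbitrary $x$, we go to the hub nearest to $x$, breaking ties in a fixed order, and append one step. Every experimental set admits a routing scheme, since one-step routes are allowed.

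## 4 PLAUSIBLE SCREENING WITH A SHARPER CUTOFF

For a cutoff $\mathsf D>0$, the set $\mathscr S^{\rm PSG}(\mathsf D)$ consists of the solutions $x_0$ satisfying

$$\max_i\left\{\widehat\mu_i+d_i^\top\widehat\nabla\mu_i-\sqrt{\mathsf D}\,s_i(1,d_i)\right\}\le\min_j\left\{\widehat\mu_j+\sqrt{\mathsf D}\,s_j(1,0)\right\}+\delta,\tag{5}$$

$$\max_i\left\{d_i^\top\widehat\nabla\mu_i-\sqrt{\mathsf D}\,s_i(0,d_i)\right\}\le\delta.\tag{6}$$

Theorem 1 of Eckman et al. (2021) states that, if all $n_i\ge3$, then $\mathscr S^{\rm PSG}(\mathsf D_0)$ has finite-sample and asymptotic confidence. Here $\mathsf D_0$ is the $1-\alpha$ quantile of the maximum of independent variables $\frac{2(n_i-1)}{n_i-2}F_{2,n_i-2}$. Equivalently,

$$\prod_{i=1}^k\bigl(1-H_i(\mathsf D_0)\bigr)=1-\alpha,\qquad H_i(\mathsf D)=\Bigl(1+\frac{\mathsf D}{n_i-1}\Bigr)^{-(n_i-2)/2}.\tag{7}$$

At each simulated solution, this cutoff guards against errors in every direction of a plane. Only three directions occur in (5) and (6), and their worst arrangement can be found exactly. Let $F_i$ be the distribution function of Student's $t$ with $n_i-1$ degrees of freedom, and define

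$$p_i(\mathsf D)=F_i(\sqrt{\mathsf D})\bigl(2F_i(\sqrt{\mathsf D})-1\bigr),\qquad p(\mathsf D)=\prod_{i=1}^kp_i(\mathsf D).$$

**Theorem 1** Assume (1) and $\min_i n_i\ge3$.

(a) If the mean vector of the outputs lies in $\mathsf Z(x_0)$, and in particular if $x_0\in\mathscr A$, then $\mathbb P(x_0\in\mathscr S^{\rm PSG}(\mathsf D))\ge p(\mathsf D)$.

(b) If $\delta=0$, $\mu$ is constant and $x_0\notin\mathsf X$, then the infimum of this probability over the covariance matrices is at most $p(\mathsf D)/(2F_1(\sqrt{\mathsf D})-1)$.

(c) The solution $\mathsf D_1$ of $p(\mathsf D_1)=1-0.9\alpha$ satisfies $\mathsf D_1<\mathsf D_0$.

By (b), the bound in (a) is sharp up to one of its $2k$ factors. By (c), we can always lower the cutoff and still have error probability $\alpha/10$ left to spend.

## 5 PLAUSIBLE SCREENING WITH CHAINS

Fix a routing scheme and let $n_0=\lceil\min_i n_i/2\rceil$. Reserve the first $n_0$ replications at each solution for testing. The remaining replications form a pilot sample, with average gradient $\widetilde G_i$ at $x_i$.

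The pilot sample selects a hub $\widehat a$, called the *anchor*. When $\mathscr X$ is compact with nonempty interior, we fix a hub $o$ and a temperature $\tau>0$ and compute

$$\widetilde\mu(x)=\sum_iw_i(o,x)^\top\widetilde G_i,\qquad\widetilde x=\frac{\int_{\mathscr X}x\,e^{-\widetilde\mu(x)/\tau}\,dx}{\int_{\mathscr X}e^{-\widetilde\mu(x)/\tau}\,dx}.\tag{8}$$

The anchor is the hub nearest to $\widetilde x$. For other $\mathscr X$, any choice based only on the pilot sample may be used. The same anchor serves for all $x_0$.

To screen $x_0$, form $W_\ell=\sum_iw_i(\widehat a,x_0)^\top G_\ell(x_i)$ for $\ell=1,\dots,n_0$. Let $\overline W$ and $S_W$ be their sample mean and standard deviation. Let $t_*$ be the $1-\alpha/10$ quantile of Student's $t$ with $n_0-1$ degrees of freedom. PSC retains

$$\mathscr S^{\rm PSC}=\left\{x_0\in\mathscr S^{\rm PSG}(\mathsf D_1):\ \overline W-t_*S_W/\sqrt{n_0}\le\delta\right\}.\tag{9}$$

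**Theorem 2** For every experimental set, every routing scheme and $\min_i n_i\ge3$, PSC has finite-sample confidence under (1) and asymptotic confidence. For every realization of the outputs,

$$\mathscr S^{\rm PSC}\subseteq\mathscr S^{\rm PSG}(\mathsf D_1)\subseteq\mathscr S^{\rm PSG}(\mathsf D_0).$$

Once the anchor is known, screening a solution takes three inequalities. Neither $\mathsf D_1$ nor $t_*$ depends on $q$.

## 6 CONSISTENCY AND OPTIMAL BUDGETS

By Theorem 2, PSC inherits the relaxed consistency proved for PSG in Theorem 3 of Eckman et al. (2021). To go further, we take $\mathscr X=[0,1]^q$ throughout this section. Constants $C_q$ depend only on $q$. Positive constants $c$ and $C$ may also depend on $L,\sigma,\delta,\alpha,\beta$. Their values may change from line to line.

**Definition 3** (Accuracy) A routing scheme has *accuracy* $\eta$ if every solution is within distance $\eta$ of a hub and, for all hubs $a,b$ and all $\mu\in\mathscr M_L$,

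$$\|w(a,b)\|\le\eta\qquad\text{and}\qquad\Gamma(a,b)\le L\eta.$$

By scaling, this property does not depend on $L$. With such a scheme we run PSC at temperature $\tau=\eta$.

**Theorem 3** Assume (1), $\mu\in\mathscr M_L$, $\min_i n_i\ge3$, and $\operatorname{Cov}G_\ell(x_i)\preceq\sigma^2I$ for all $i$. If the routing scheme has accuracy $\eta$, then for every $x_0\notin\mathscr A$,

$$\mathbb P(x_0\in\mathscr S^{\rm PSC})\le\frac{(10L+8\sigma/\alpha+4\sigma^2+2q)\,\eta}{\Delta(x_0)-\delta}.$$

The bound has no multiplicity factor in $k$, and it places no restriction on the variance of the performance estimators. Accurate schemes exist for all space-filling experiments.

**Theorem 4** Partition $\mathscr X$ into cubes of side $h=2^{-J}$, with $J\ge1$. If $\mathsf X$ meets every cube, then it has a routing scheme of accuracy $C_q\sqrt h$ when $q=1$, and $C_qh\log(1/h)$ when $q\ge2$.

Thus, under the assumptions of Theorem 3, *every* unacceptable solution is screened out with probability tending to one as $\mathsf X$ fills the space. Three replications per solution are enough.

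With a tailored experimental set, the budget has exactly the optimal order. Define

$$\varphi_q(\varepsilon)=\begin{cases}\varepsilon^{-2},&q=1,\\ \varepsilon^{-2}\log(1/\varepsilon),&q=2,\\ \varepsilon^{-q},&q\ge3.\end{cases}$$

Say that a procedure is *calibrated on* (2) if it retains $x_0$ with probability at least $1-\alpha$ whenever the outputs are normal with mean vector in $\mathsf Z(x_0)$. By Theorem 1, PSG is calibrated on (2) with either cutoff. So is PSOG, which checks (6) alone with $\prod_iF_i(\sqrt{\mathsf D})=1-\alpha$ and relies only on the constraints with $i=j$.

**Theorem 5** Let $0\le\delta<L$. The following hold for all sufficiently small $\varepsilon$.

(a) There are an experiment with all $n_i=3$ and $N\le C\varphi_q(\varepsilon)$, and a routing scheme, for which PSC has resolution $\varepsilon$.

(b) Every procedure with finite-sample confidence and resolution $\varepsilon$ has $N\ge c\,\varphi_q(\varepsilon)$. It also has $k\ge c\,\varepsilon^{-q}$, and this second bound holds even for noise-free outputs.

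(c) Suppose that $\delta>0$. A procedure with resolution $\varepsilon$ has $N\ge c\,\varepsilon^{-q-2}$ if it is calibrated on (2), or if it has finite-sample confidence and ignores the gradient outputs.

The lower bounds hold even when $\Psi_i=\sigma^2I$ is known. For $q\ge3$, parts (a) and (b) show that simulation noise costs only a constant factor. Part (c) shows that no choice of discrepancy, cutoff or design gives the optimal order to a method calibrated on (2).

## 7 NUMERICAL ILLUSTRATION

The example of Eckman et al. (2021) has $q=2$, $k=5$, $n_i=20$ and $\alpha=0.05$. Evaluating the formulas of Section 4 gives $\mathsf D_0\approx12.6$ and $\mathsf D_1\approx9.5$. They also give $p(\mathsf D_0)\approx0.98$, so the original cutoff is conservative for all covariance matrices.

In the same dimension, Theorem 5 replaces a budget of order at least $\varepsilon^{-4}$ by one of order $\varepsilon^{-2}\log(1/\varepsilon)$. This is a worst-case comparison as $\varepsilon\to0$. We have not optimized its constants or run simulation experiments.

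## 8 CONCLUSION

A sharper cutoff for PSG leaves enough error probability for one additional test, based on the convexity constraints between simulated solutions. The resulting method keeps the confidence of PSG, screens out at least as many solutions, and attains the optimal order of budget in each fixed dimension.

Our guarantees, like those of Eckman et al. (2021), apply to each screened solution separately, and our lower bounds concern experiments fixed in advance. Simultaneous guarantees, sequential experiments and the best dependence of the constants on $q$ are left for future work.

## REFERENCES

Belloni, A., T. Liang, H. Narayanan, and A. Rakhlin. 2015. "Escaping the Local Minima via Simulated Annealing: Optimization of Approximately Convex Functions". In *Proceedings of the 28th Conference on Learning Theory*.

Cai, T. T., R. Chen, and Y. Zhu. 2024. "Estimation and Inference for Minimizer and Minimum of Convex Functions: Optimality, Adaptivity and Uncertainty Principles". *Annals of Statistics* 52. arXiv:2305.00164.

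Dai, X., and P. Chien. 2017. "Minimax Optimal Rates of Estimation in Functional ANOVA Models with Derivatives". arXiv:1706.00850.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2021. "Flat Chance! Using Stochastic Gradient Estimators to Assess Plausible Optimality for Convex Functions". In *Proceedings of the 2021 Winter Simulation Conference*.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

Hall, P., and A. Yatchew. 2007. "Nonparametric Estimation When Data on Derivatives Are Available". *Annals of Statistics* 35(1):300–323.

Heinrich, S. 2001. "Multilevel Monte Carlo Methods". In *Large-Scale Scientific Computing*, 58–67. Berlin: Springer.

Hotelling, H. 1939. "Tubes and Spheres in n-Spaces, and a Class of Statistical Problems". *American Journal of Mathematics* 61(2):440–460.

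Kalai, A. T., and S. Vempala. 2006. "Simulated Annealing for Convex Optimization". *Mathematics of Operations Research* 31(2):253–266.

Keslin, G., D. W. Apley, and B. L. Nelson. 2024. "Plausible Inference with a Plausible Lipschitz Constant". In *Proceedings of the 2024 Winter Simulation Conference*.

Lyons, R., and Y. Peres. 2016. *Probability on Trees and Networks*. New York: Cambridge University Press.

Plumlee, M., and B. L. Nelson. 2018. "Plausible Optima". In *Proceedings of the 2018 Winter Simulation Conference*, 1981–1992.

Rockafellar, R. T. 1966. "Characterization of the Subdifferentials of Convex Functions". *Pacific Journal of Mathematics* 17(3):497–510.

Takatsu, K., and A. K. Kuchibhotla. 2025. "Honest Inference for Stochastic Optimization". arXiv:2501.07772.

Wang, Y., S. Balakrishnan, and A. Singh. 2018. "Optimization of Smooth Functions with Noisy Observations: Local Minimax Rates". arXiv:1803.08586.

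Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*.

## 9 APPENDIX

### 9.1 Useful Lemmas for PSC

When chains are concatenated, their weights add and their slacks add.

**Lemma 1** Let $\mu\in\mathscr M_L$. A chain that takes $r$ steps of positive length at most $s$, all in the same direction, has $\|w\|\le s\sqrt r$ and slack at most $2Ls$.

*Proof of Lemma 1.* The steps start at distinct points, which gives the first bound. Let $u$ be the unit vector in the common direction. By convexity, the slack of step $l$ is at most

$$(y_{l+1}-y_l)^\top\bigl(\nabla\mu(y_{l+1})-\nabla\mu(y_l)\bigr)\le s\,u^\top\bigl(\nabla\mu(y_{l+1})-\nabla\mu(y_l)\bigr).$$

These terms telescope to at most $2Ls$. □

For the next lemma, let $\Lambda=\{0,\dots,2^J-1\}^q$. For each $0\le j\le J$, partition $\Lambda$ into cubical blocks with $2^j$ points per side, and let $Q_j(a)$ be the block containing $a$.

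**Lemma 2** Let $q\ge2$ and $a,b\in\Lambda$. There is a random nearest-neighbor path from $a$ to $b$ made of $2J$ legs, one inside each of $Q_j(a)$ and $Q_j(b)$ for $j=1,\dots,J$, with the following properties.

(i) Each leg consists of at most $q$ straight segments.

(ii) In a leg of level $j$, the expected number of steps leaving any given point is at most $q\,2^{-(j-1)(q-1)}$.

(iii) If $f(v)$ is the expected total number of steps leaving $v$, then $\sum_vf(v)^2\le C_qJ$.

*Proof of Lemma 2.* Draw independent uniform points from

$$Q_0(a),\ Q_1(a),\ \dots,\ Q_J(a)=Q_J(b),\ Q_{J-1}(b),\ \dots,\ Q_0(b).$$

Join consecutive points by changing coordinates $1,\dots,q$ in turn. This gives the legs and (i).

Along a segment of a level-$j$ leg, the $q-1$ fixed coordinates are independent, and each is uniform on at least $2^{j-1}$ values. The segment therefore meets a given point with probability at most $2^{-(j-1)(q-1)}$, which proves (ii).

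Write $f=f_a+f_b$ according to the two halves of the path. If $j\ge1$ is the least index with $v\in Q_j(a)$, then summing (ii) over levels $j,\dots,J$ gives $f_a(v)\le2q\,2^{-(j-1)(q-1)}$. Hence

$$\sum_vf_a(v)^2\le4q^2\sum_{j=1}^J2^{jq}\,2^{-2(j-1)(q-1)}\le C_q\sum_{j=1}^J2^{-j(q-2)}\le C_qJ.$$

The same bound holds for $f_b$, and (iii) follows. □

The last lemma is the convex version of a bound of Kalai and Vempala (2006).

**Lemma 3** Let $\mathscr X=[0,1]^q$ and $T>0$, and let $\nu$ be the probability measure with density proportional to $e^{-\Delta/T}$. Then $\int\Delta\,d\nu\le qT$.

*Proof of Lemma 3.* Let $x^*$ minimize $\mu$, and set $I(\lambda)=\int_{\mathscr X}e^{-\lambda\Delta(x)/T}dx$. For $0<\lambda<1$, convexity gives

$$I(1)\ge\lambda^q\int_{\mathscr X}e^{-\Delta(x^*+\lambda(x-x^*))/T}dx\ge\lambda^qI(\lambda).$$

So $q\log\lambda+\log I(\lambda)$ has a nonnegative derivative at $\lambda=1$. That derivative equals $q-\int\Delta\,d\nu/T$. □

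### 9.2 Confidence Results

*Proof of Theorem 1.* (a) Let $T_i(v)=v^\top(\widehat\zeta_i-\mathbb E\widehat\zeta_i)/s_i(v)$, and define

$$E_i=\left\{\max\{T_i(1,d_i),\,T_i(0,d_i),\,T_i(-1,0)\}\le\sqrt{\mathsf D}\right\},$$

omitting the middle term if $d_i=0$. On $\bigcap_iE_i$, the constraints in (2) imply (5), and those with $i=j$ imply (6). The events $E_i$ are independent, so it suffices to prove $\mathbb P(E_i)\ge p_i(\mathsf D)$. If $d_i=0$, then $\mathbb P(E_i)=2F_i(\sqrt{\mathsf D})-1\ge p_i(\mathsf D)$.

If $d_i\ne0$, the pair $(Y,d_i^\top G)$ is nondegenerate bivariate normal. Standardize it to obtain $n_i$ independent $\mathscr N(0,I_2)$ vectors, with sample mean $\overline\xi$ and sample covariance matrix $S$. The three statistics in $E_i$ are the $t$ statistics of this sample in directions $u_1,u_2,u_3$, where $u_1$ and $u_3$ are linearly independent and $u_2=u_1+u_3$. The consecutive angles $\theta_1,\theta_2$ between these directions thus satisfy $\theta_1+\theta_2<\pi$.

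The set $\{u:u^\top\overline\xi>(\mathsf D\,u^\top Su/n_i)^{1/2}\}$ is a convex cone inside a half-plane. It meets the unit circle in a possibly empty arc of length $\omega\le\pi$. The law of the sample is rotation invariant, so we may rotate this arc by an independent uniform angle. The three gaps between the directions are $\theta_1$, $\theta_2$ and a gap of at least $\pi$. Therefore

$$\mathbb P(E_i^c)=\frac{\mathbb E[\omega+\min(\omega,\theta_1)+\min(\omega,\theta_2)]}{2\pi}\le\frac{\mathbb E[\omega+2\min(\omega,\pi/2)]}{2\pi}.$$

The right side is the corresponding probability for the directions $e_1,e_2,-e_1$. The $t$ statistics of the two coordinates are independent, so it equals $1-p_i(\mathsf D)$.

(b) We may take $\mu=0$. Let $\Psi_1=\lambda^2I$ and $\Psi_i=\operatorname{diag}(1,\lambda^2I_q)$ for $i\ge2$. Generate the outputs for all $\lambda>0$ by scaling the same standard normal variables. Event (6) does not depend on $\lambda$, has probability $\prod_iF_i(\sqrt{\mathsf D})$, and is independent of the performance outputs.

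If $|\widehat\mu_i|>\sqrt{\mathsf D}\,s_i(1,0)$ for some $i\ge2$, then one of the pairs $(i,1)$ and $(1,i)$ violates (5) for all small $\lambda$. By Fatou's lemma, the limit superior of the retention probability as $\lambda\to0$ is at most $\prod_iF_i(\sqrt{\mathsf D})\prod_{i\ge2}(2F_i(\sqrt{\mathsf D})-1)$.

(c) Fix $i$ and write $n=n_i$. Let $U$ be uniform on the unit sphere in $\mathbb R^n$. Put $R=(U_1^2+U_2^2)^{1/2}$ and $t=(\mathsf D/(n-1+\mathsf D))^{1/2}$. Since $\sqrt{n-1}\,U_1/\sqrt{1-U_1^2}$ has distribution function $F_i$, we have $1-F_i(\sqrt{\mathsf D})=\mathbb P(U_1>t)$. Also $\mathbb P(R^2>u)=(1-u)^{(n-2)/2}$ for $u\in[0,1]$, which gives

$$\mathbb P(R>t)=H_i(\mathsf D),\qquad\mathbb E\left[R^2/t^2-1\mid R>t\right]=\frac{2(1-t^2)}{nt^2}\le\frac2{\mathsf D}.$$

Given a value $R>t$, the event $U_1>t$ has probability $\pi^{-1}\arctan\sqrt{R^2/t^2-1}$. The function $\arctan\sqrt u$ is increasing and concave, so Jensen's inequality yields

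$$1-p_i(\mathsf D)\le3\bigl(1-F_i(\sqrt{\mathsf D})\bigr)\le\frac3\pi\arctan\bigl(\sqrt{2/\mathsf D}\bigr)\,H_i(\mathsf D).$$

By (7), $1/2>\alpha\ge H_i(\mathsf D_0)\ge e^{-\mathsf D_0/2}$, so $\mathsf D_0>2\log2$. Since $(3/\pi)\arctan(1/\sqrt{\log2})<0.84$,

$$p(\mathsf D_0)\ge\prod_i\bigl(1-0.84H_i(\mathsf D_0)\bigr)\ge\prod_i\bigl(1-H_i(\mathsf D_0)\bigr)^{0.84}=(1-\alpha)^{0.84}>1-0.9\alpha.$$

The last step uses concavity in $\alpha\in[0,1/2]$ and $2^{-0.84}>0.55$. Finally, $p$ increases continuously and strictly from $0$ to $1$, so $\mathsf D_1<\mathsf D_0$. □

*Proof of Theorem 2.* The inclusions follow from (9) and $\mathsf D_1<\mathsf D_0$.

Fix $x_0\in\mathscr A$ and condition on the pilot sample. The $W_\ell$ are then independent and identically distributed, with mean

$$\mu(x_0)-\mu(\widehat a)-\Gamma(\widehat a,x_0)\le\delta.$$

If all weights vanish, the inequality in (9) holds. Otherwise, under (1), it is a one-sided $t$ test on $n_0\ge2$ normal observations and fails with probability at most $\alpha/10$. Theorem 1(a) and a union bound give finite-sample confidence.

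Now drop (1) and let $\min_i n_i\to\infty$. The cutoff $\mathsf D_1$ converges, and the statistics in $E_i$ converge jointly to a normal vector with standard normal marginals. Thus $\mathbb P(\bigcap_iE_i)$ has a limit that depends on the output distributions only through their covariance matrices. By the normal case, this limit is at least $1-0.9\alpha$.

For each fixed anchor, the central limit theorem bounds the limit superior of the failure probability of the $t$ test by $\alpha/10$. There are finitely many hubs, and the anchor is independent of the test sample, so the same bound holds for $\widehat a$. A union bound completes the proof. □

### 9.3 Consistency Results

*Proof of Theorem 3.* The last step of a route to $x$ has length at most $\eta$. Hence, for every hub $a$ and every $x\in\mathscr X$,

$$\|w(a,x)\|\le2\eta,\qquad0\le\Gamma(a,x)\le3L\eta.\tag{10}$$

We first bound the optimality gap of the anchor. By (4),

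$$\widetilde\mu(x)=\Delta(x)-\Delta(o)-\Gamma(o,x)+\xi(x),$$

where $\xi(x)$ is centered normal with variance at most $4\sigma^2\eta^2$. Put $V(x)=(\Gamma(o,x)-\xi(x))/\eta$. Then $\mathbb EV(x)\ge0$ and $\mathbb Ee^{V(x)}\le e^{3L+2\sigma^2}$.

Let $\nu$ and $\widetilde\nu$ be the probability measures with densities proportional to $e^{-\Delta/(2\eta)}$ and $e^{-\widetilde\mu/\eta}$. Then $d\widetilde\nu/d\nu$ is proportional to $e^{V-\Delta/(2\eta)}$. Two applications of Jensen's inequality give

$$\begin{aligned}\int\frac{\Delta}{2\eta}\,d\widetilde\nu\le\log\int e^{\Delta/(2\eta)}d\widetilde\nu&=\log\int e^Vd\nu-\log\int e^{V-\Delta/(2\eta)}d\nu\\&\le\log\int e^Vd\nu-\int V\,d\nu+\int\frac\Delta{2\eta}\,d\nu.\end{aligned}$$

The measure $\nu$ is not random. By Jensen's inequality and Lemma 3, the right side has expectation at most $3L+2\sigma^2+q$. Since $\widetilde x$ is the mean of $\widetilde\nu$, convexity gives $\Delta(\widetilde x)\le\int\Delta\,d\widetilde\nu$. Using $\|\widehat a-\widetilde x\|\le\eta$, we obtain

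$$\mathbb E\Delta(\widehat a)\le(7L+4\sigma^2+2q)\eta.\tag{11}$$

Given the pilot sample, $W_\ell$ has mean $m=\Delta(x_0)-\Delta(\widehat a)-\Gamma(\widehat a,x_0)$ and variance at most $4\sigma^2\eta^2$. If $x_0$ is retained, then (9) and (10) imply

$$\Delta(x_0)-\delta\le\Delta(\widehat a)+3L\eta+|\overline W-m|+t_*S_W.\tag{12}$$

The quantile $t_*$ is at most its value for one degree of freedom, which is $\cot(\pi\alpha/10)\le10/(\pi\alpha)$. The last two terms of (12) therefore have total expectation at most $2\sigma\eta(1+t_*)\le8\sigma\eta/\alpha$. Now apply Markov's inequality to the right side of (12), using (11). □

*Proof of Theorem 4.* Index the cubes by $v\in\Lambda$, and choose as hubs one point $y_v\in\mathsf X$ from each cube. Every solution is within $\sqrt q\,h$ of a hub. If $q=1$, move monotonically through the hubs and apply Lemma 1 with $s=2h$ and $r\le1/h$.

If $q\ge2$, visit the hubs $y_v$ along the path of Lemma 2. Steps have length at most $2\sqrt q\,h$, so (iii) gives $\|w\|\le C_qh\sqrt J$.

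To bound the slack, extend $\mu$ to a convex $L$-Lipschitz function on $\mathbb R^q$ by taking the supremum of its tangent planes. With $z=hv$ and $\rho=3qh$, define

$$M(v)=\sum_{r=1}^q\bigl[\mu(z+\rho e_r)+\mu(z-\rho e_r)-2\mu(z)\bigr].$$

Let $g\ge0$ be $\mu$ minus its tangent plane at $z$. The values of $g$ at the points $z\pm\rho e_r$ sum to $M(v)$, so $g\le M(v)$ on their convex hull. Consider a step from $x=y_v$ to a neighboring hub $y$. Both $y$ and $2x-y$ are within $3h$ of $z$ in each coordinate, so they lie in that hull. By convexity, the slack of the step satisfies

$$\mu(y)-\mu(x)-(y-x)^\top\nabla\mu(x)\le\mu(y)+\mu(2x-y)-2\mu(x)=g(y)+g(2x-y)-2g(x)\le2M(v).$$

The $r$th term of $M(v)$ is $\phi(z)-\phi(z-\rho e_r)$, where $\phi(z)=\mu(z+\rho e_r)-\mu(z)$ and $|\phi|\le L\rho$. Its sum along a lattice row in direction $e_r$ telescopes, leaving at most $6q$ values of $\phi$. Hence every block $Q$ of level $j$ satisfies

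$$\sum_{v\in Q}M(v)\le18q^3Lh\,2^{j(q-1)}.$$

By (ii), each leg has expected slack at most $C_qLh$. There are $2J$ legs, so the scheme has accuracy $C_qhJ$. □

### 9.4 Budget Results

*Proof of Theorem 5(a).* For $h=2^{-J}$, we construct an experimental set with $k\le C_q\varphi_q(h)$ and a routing scheme of accuracy $C_qh$. The claim then follows from Theorem 3, by taking the largest $h=2^{-J}$ below a sufficiently small constant multiple of $\varepsilon$.

*Case $q=1$.* Use the $h^{-2}+1$ multiples of $h^2$ in $[0,1]$, all as hubs, with monotone routes. Lemma 1 gives $\|w\|\le h$ and $\Gamma\le2Lh^2$.

*Case $q=2$.* Take the points of $h\Lambda$ as hubs, so that every solution is within $\sqrt2\,h$ of a hub. Divide each edge between neighboring hubs into $J$ equal steps. Let $\mathsf X$ consist of the hubs and the division points, so $k\le2Jh^{-2}$. Routes follow the path of Lemma 2 in steps of length $h/J$.

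Each path has at most $4J$ straight segments, so Lemma 1 gives $\Gamma\le8Lh$. The weight at the hub $hv$ has norm at most $(h/J)f(v)$. The weight at an interior point of the edge $\{v,v'\}$ has norm at most $(h/J)(f(v)+f(v'))$. Each hub meets at most four edges, so (iii) gives

$$\|w\|^2\le(h/J)^2\bigl(1+8(J-1)\bigr)\sum_vf(v)^2\le C_qh^2.$$

*Case $q\ge3$.* For $j=1,\dots,J$, join the center of each dyadic cube of side $2^{-j}$ to the center of its parent cube. This segment has length $\ell_j=\frac12\sqrt q\,h\,2^{J-j}$. Divide it into $6^{J-j}$ equal steps, and let $\mathsf X$ consist of all endpoints of steps. Since $6/2^q\le3/4$,

$$k\le1+\sum_{j=1}^J2^{qj}6^{J-j}\le1+4h^{-q}.$$

The hubs are the centers of the cubes of side $h$, so every solution is within $\sqrt q\,h/2$ of a hub. A route goes up through the ancestors of its first hub to the center of $\mathscr X$, and then down to its last hub. It uses two segments from each level. By Lemma 1 and the triangle inequality,

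$$\Gamma\le4L\sum_{j=1}^J\ell_j\,6^{-(J-j)}\le3\sqrt q\,Lh,\qquad\|w\|\le2\sum_{j=1}^J\ell_j\,6^{-(J-j)/2}\le6\sqrt q\,h.\qquad\square$$

*Proof of Theorem 5(b).* Take $\Psi_i=\sigma^2I$. Suppose that $x_0$ is retained with probability at least $1-\alpha$ under means $(\zeta_i)$ and at most $\beta$ under means $(\zeta_i')$. The total variation distance between the two laws is then at least $1-\alpha-\beta$. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives

$$\sum_in_i\|\zeta_i-\zeta_i'\|^2\ge4\sigma^2(1-\alpha-\beta)^2.\tag{13}$$

For $q=1$, apply (13) to the functions $\delta x$ and $(\delta+\varepsilon)x$ with $x_0=1$. The left side is at most $2N\varepsilon^2$, so $N\ge c\,\varepsilon^{-2}$.

The other bounds use one family of functions. Fix $\theta\in(\delta/L,1)$, and let

$$A=\tfrac12(L-\delta/\theta)>0,\qquad K=\bigl[\tfrac{1+\theta}2,1\bigr]\times[0,1]^{q-1}.$$

Take $z\in K$ with first coordinate $d$, and take $0<\rho\le\min\{\theta,(1-\theta)/2\}$. Then $d-\rho\ge\theta$ and $d\ge2\rho$. Put $x_0=z-\rho e_1$. For a function $\psi$ on $[0,\infty)$ whose derivative is continuous and nondecreasing, with $\psi'(0)=0$ and $\psi'\le1$, define

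$$\mu_\psi(x)=A\,\psi(\|x-z\|)+\Bigl(A+\frac\delta{d-\rho}\Bigr)x^{(1)}.$$

This function is convex and differentiable, and its gradient has norm at most $2A+\delta/\theta=L$. It is nondecreasing in $x^{(1)}$. For fixed $x^{(1)}$, it is smallest when the other coordinates equal those of $z$. It is therefore minimized over $\mathscr X$ at $z-de_1$, and

$$\Delta(x_0)=\delta+A\int_\rho^d\bigl(1-\psi'(t)\bigr)\,dt.\tag{14}$$

Let $\psi_0(0)=0$ and $\psi_0'(t)=\min\{t/\rho,1\}$. By (14), $x_0$ is acceptable for $\mu_{\psi_0}$.

*The bound on $k$.* Let $\psi_1'(t)=\min\{t/(2\rho),1\}$, with $\psi_1=\psi_0$ on $[2\rho,\infty)$, and take $\rho=4\varepsilon/A$. By (14), the gap of $x_0$ under $\mu_{\psi_1}$ is $\delta+\varepsilon$. If $z$ were farther than $2\rho$ from every $x_i$, the two functions would generate identically distributed outputs, with or without noise. That would contradict $\beta<1-\alpha$. So $k$ balls of radius $2\rho$ cover $K$, and $N\ge k\ge c\,\varepsilon^{-q}$. This also settles the case $q\ge3$.

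*Case $q=2$.* Let $\psi_2'(t)=t/(t+\rho)$, with $\psi_2(2)=\psi_0(2)$, and take $\rho=2\varepsilon/(A\log(1/\varepsilon))$. By (14) and $d\ge1/2$, the gap of $x_0$ under $\mu_{\psi_2}$ is at least $\delta+A\rho\log(1/(4\rho))$. This exceeds $\delta+\varepsilon$ for small $\varepsilon$. For $0\le t\le2$,

$$0\le\psi_0'(t)-\psi_2'(t)\le\frac\rho{t+\rho},\qquad|\psi_0(t)-\psi_2(t)|\le\int_t^2\frac{\rho\,ds}{s+\rho}\le\frac{2\rho}{t+\rho}.$$

Hence $\|\zeta_i-\zeta_i'\|^2\le5A^2\rho^2/(\|x_i-z\|+\rho)^2$. Inequality (13) holds for every $z\in K$. Averaging it over $z$ and using polar coordinates gives

$$c\le CN\rho^2\int_0^2\frac{t\,dt}{(t+\rho)^2}\le CN\rho^2\log(1+2/\rho)\le\frac{CN\varepsilon^2}{\log(1/\varepsilon)}.\qquad\square$$

*Proof of Theorem 5(c).* For a procedure that ignores gradients, (13) holds with only the performance coordinates. Take $\rho=4\varepsilon/A$. The functions $\mu_{\psi_0}$ and $\mu_{\psi_1}$ differ by at most $A\rho/2$, and only within distance $2\rho$ of $z$. Averaging (13) over $z\in K$ gives $c\le CN\varepsilon^{q+2}$.

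Now consider a procedure calibrated on (2). For $z\in K$ and $\rho=\varepsilon/L$, set

$$\mu(x)=L\,\psi_0(\|x-z\|),\qquad x_0=z-(\delta/L+3\rho/2)e_1.$$

Then $\mu\in\mathscr M_L$ has minimum $0$, and $x_0\in\mathscr X$ for small $\varepsilon$. Since $\psi_0(t)=t-\rho/2$ for $t\ge\rho$, we have $\mu(x_0)=\delta+\varepsilon$. So $x_0$ is retained with probability at most $\beta$ under $\mu$.

Let $u_i=\max\{\varepsilon-\mu(x_i),0\}\le\varepsilon$. If $u_i>0$, then $\|x_i-z\|<3\rho/2$, and hence $\|d_i\|\ge\delta/L$. Define

$$\mathsf m_i=\mu(x_i)+u_i,\qquad\mathsf g_i=\nabla\mu(x_i)-u_i\,d_i/\|d_i\|^2,$$

where the corrections are zero when $u_i=0$. For all $i$ and $j$,

$$\mathsf m_i+d_i^\top\mathsf g_i=\mu(x_i)+d_i^\top\nabla\mu(x_i)\le\mu(x_0)=\delta+\varepsilon\le\mathsf m_j+\delta.$$

These means lie in $\mathsf Z(x_0)$, so under them $x_0$ is retained with probability at least $1-\alpha$. By (13),

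$$c\le\varepsilon^2\bigl(1+L^2/\delta^2\bigr)\sum_in_i\,\mathbf 1\{\|x_i-z\|<3\rho/2\}.$$

Averaging over $z\in K$ gives $c\le CN\varepsilon^{q+2}$. □
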